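# A Four-Thirds Law for Quantizer Overflow in Compressed Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed gradient tracking with a finite-level quantizer encodes differences at a prescribed, decreasing scale $s(k)$. Existing analyses choose this scale from the problem data so that the quantizer never overflows. We determine what happens when it does. On undirected graphs, and for regularly decreasing scales, the network recovers from arbitrary overflow if and only if $\sum_k s(k)^{4/3}=\infty$. If the descent step is clipped, this condition is necessary and sufficient for global convergence, for every family of smooth nonconvex costs. For the unmodified algorithm, it characterizes semi-global convergence under the Polyak–Łojasiewicz (P–Ł) condition. When $s(k)=(k+1)^{-\alpha}$ with $3/4<\alpha<1$, a large initial disagreement produces oscillations that grow like $k^{\alpha/3}$. For $\alpha\le3/4$ we find the exact order of the recovery time. Finally, we show that on a directed cycle of four agents no nonincreasing scale gives global convergence.

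## I. Introduction

A network can solve an optimization problem exactly while sending one bit per coordinate of each message. The standard method is to quantize the difference between a variable and its last reconstruction, divided by a scale $s(k)$ that tends to zero. It was used for averaging in [2], for subgradient methods in [3], and for gradient tracking and primal–dual methods in [4]–[6]. Xu et al. [1] combined it with gradient tracking for compressors with locally bounded absolute error, and proved linear convergence under the P–Ł condition. Wang et al. [7] recently treated such compressors without that condition, using a primal–dual method.

These analyses prove that the input of the quantizer stays in its range. In [1, Theorem 7], for example, $s(0)$ must dominate the initial states, the initial gradients and a quantity containing the initial optimality gap. The parameters also depend on the P–Ł constant. The agents usually do not know these numbers.

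One way to dispense with such knowledge is to adapt the range online [8], [9]. Another is to quantize the state itself in a fixed range, which permits unbounded data but locates the average only when it lies in that range [10], [11]. For a prescribed decreasing range, Thanou et al. [12] note that saturation complicates the analysis, and observe in simulations that it dies out. We ask:

*For which prescribed scales does compressed gradient tracking recover from overflow?*

A reconstruction moves by at most $s(k)$ per step, so the natural guess is $\sum_k s(k)=\infty$. This guess is wrong. Our contributions are as follows.

- With a clipped descent step and arbitrary smooth nonconvex costs, the algorithm converges from every initial point if and only if $\sum_k s(k)^{4/3}=\infty$ (Theorem 1). No parameter depends on the initial point, the optimal value or the P–Ł constant. We also determine the rate of divergence.
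- For power scales, we give matching upper and lower bounds on the recovery time (Theorem 2).
- For the unmodified algorithm of [1], the same condition characterizes semi-global convergence under the P–Ł condition (Theorem 3). When it fails, divergence occurs even on perfectly conditioned quadratics (Theorem 4).
- The law does not extend to all the directed graphs allowed in [1]. On a directed four-cycle, every nonincreasing scale fails (Theorem 5).

To our knowledge, no necessary and sufficient condition for recovery was known for this encoder, even for average consensus. Our proofs combine three classical ideas: the separation of slope overload from granular noise in delta modulation [13], Lur'e-type energy functions [14], and adiabatic invariants together with the virial theorem [15, §§10, 49]. All estimates are proved directly in discrete time.

Section II states the assumptions and the algorithm. Sections III and IV treat its clipped and unmodified versions. Section V contains the directed example, and Section VI concludes. Proofs are in the Appendix.

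**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm. The map $\operatorname{sat}_c$ projects each entry onto $[-c,c]$. For $x\in\mathbb R^n$, $\bar x$ is its mean and $Px=x-\bar x\mathbf 1$. For $X_1,\dots,X_n\in\mathbb R^d$, we write $\boldsymbol X=\operatorname{col}(X_1,\dots,X_n)$, $\bar X$ for their mean, and $\bar{\boldsymbol X}=\mathbf 1\otimes\bar X$. Positive constants $c,C$ may change from line to line.

## II. Problem Formulation

A network of $n\ge2$ agents seeks to solve
$$\min_{X\in\mathbb R^d}F(X),\qquad F=\frac1n\sum_{i=1}^nF_i, \tag{1}$$
where only agent $i$ knows $F_i$.

**Assumption 1.** The graph is undirected and connected, and its weight matrix $W=[w_{ij}]$ is nonnegative, symmetric and doubly stochastic. We denote the smallest positive eigenvalue of $I-W$ by $\lambda\in(0,2]$.

**Assumption 2.** Each $\nabla F_i$ is $L_f$-Lipschitz, and $F^\star=\inf F>-\infty$.

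**Assumption 3.** There is $\nu>0$ with $\frac12\|\nabla F(X)\|^2\ge\nu(F(X)-F^\star)$ for all $X$.

**Assumption 4.** The compressor applies a function $q:\mathbb R\to[-1,1]$ to each entry, and $q(t)=\operatorname{sign}(t)$ for $|t|>r$, where $r\ge0$. We put $\rho=r+1$.

After rescaling $s$, Assumption 4 covers every symmetric finite-level uniform quantizer. It also covers the one-bit quantizer used in [1], for which $r=0$ and $q(0)=1$.

**Assumption 5.** The scale is positive and nonincreasing. For some $\alpha>0$, the relative decrement $\delta(k)=1-s(k)/s(k-1)$ satisfies
$$k\delta(k)\to\alpha,\qquad k^2\big(\delta(k-1)-\delta(k)\big)\to\alpha .$$

This includes all multiples of $(k+k_0)^{-\alpha}\log^{-a}(k+k_0)$ with $a\ge0$ and $k_0>1$, as well as pure powers. Our divergence results also cover every summable scale, including the geometric scale of [1]. Set
$$S(k)=\sum_{t=0}^ks(t)^{4/3}. \tag{2}$$

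**Algorithm 1.** Agent $i$ starts from any $X_i(0)$, with $Y_i(0)=\nabla F_i(X_i(0))$ and $\hat X_i(-1)=\hat Y_i(-1)=0$. In round $k$ it broadcasts the two quantizer outputs below and computes
$$
\begin{aligned}
\hat X_i(k)&=\hat X_i(k-1)+s(k)\,q\big((X_i(k)-\hat X_i(k-1))/s(k)\big),\\
\hat Y_i(k)&=\hat Y_i(k-1)+s(k)\,q\big((Y_i(k)-\hat Y_i(k-1))/s(k)\big),\\
X_i(k+1)&=X_i(k)-\gamma\sum_jw_{ij}\big(\hat X_i(k)-\hat X_j(k)\big)-D_i(k),\\
Y_i(k+1)&=Y_i(k)-\gamma\sum_jw_{ij}\big(\hat Y_i(k)-\hat Y_j(k)\big)+\nabla F_i(X_i(k+1))-\nabla F_i(X_i(k)).
\end{aligned}\tag{3}
$$
The descent step is
$$D_i(k)=\eta Y_i(k)\quad\text{(plain)},\qquad\text{or}\qquad D_i(k)=\operatorname{sat}_{\gamma s(k)}(\eta Y_i(k))\quad\text{(clipped)}. \tag{4}$$

The plain version is Algorithm 3 of [1], in the form analyzed in the appendix of that paper, with a general scale. Clipping changes neither the encoders nor the consensus terms, so both quantizers can still overflow by any amount.

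## III. Recovery from Overflow: Clipped Gradient Tracking

### A. The Four-Thirds Law

We first explain the exponent informally. Fix one coordinate and put $M=\gamma(I-W)$. Let $v\in\mathbb R^n$ be the reconstructions and $z\in\mathbb R^n$ their errors, both with granular noise removed as in Lemma 1. During overflow, the recursion resembles
$$\dot v=s\operatorname{sign}(z),\qquad \dot z=-Mv-s\operatorname{sign}(z). \tag{5}$$
This is a weakly damped oscillator with energy
$$E=U+K,\qquad U=s\|z\|_1,\qquad K=\tfrac12v^TMv .$$
It loses energy at a rate of order $s^2$. Its action has order $(E/s)\sqrt E$, so a slow change of $s$ approximately preserves $J=s^{-2/3}E$. Damping therefore reduces $J$ at a rate of order $s^{4/3}$.

To make this rigorous on an arbitrary undirected graph, we use the Lyapunov function
$$\Lambda=J+\frac w3\Big(G+\frac n2\bar z^2\Big),\qquad G=\langle z,Pv\rangle,\qquad w=\delta s^{-2/3}. \tag{6}$$
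The virial term $G$ cancels the exchange between $U$ and $K$, so no periodicity or ergodicity is needed. The term $\bar z^2$ accounts for overflow common to all agents. Let
$$\gamma_0=\Big[20\rho\sqrt n\,\big(1+14L_f\sqrt{d/\lambda}\big)\Big]^{-1}. \tag{7}$$

**Theorem 1.** Let Assumptions 1, 2, 4 and 5 hold, and run the clipped version with $\gamma\in(0,\gamma_0]$ and $\eta\in(0,1/L_f]$.

(i) If $S(\infty)=\infty$, then for every initial point there is $C$ such that, for all $k\ge1$,
$$\|\boldsymbol X(k)-\bar{\boldsymbol X}(k)\|+\|\boldsymbol Y(k)-\bar{\boldsymbol Y}(k)\|+\|\boldsymbol X(k)-\hat{\boldsymbol X}(k)\|+\|\boldsymbol Y(k)-\hat{\boldsymbol Y}(k)\|\le Cs(k), \tag{8}$$
$$\min_{k/2\le t\le k}\|\nabla F(\bar X(t))\|\le C\,\frac{1+\sum_{t\le k}s(t)^2}{ks(k)}. \tag{9}$$
Both bounds tend to zero. If Assumption 3 also holds, then
$$F(\bar X(k))-F^\star\le Cs(k)^2. \tag{10}$$

(ii) If $S(\infty)<\infty$, then for every $m>0$ there is $R$ such that $\|\bar X(0)\|\le m$ and $\|\boldsymbol X(0)-\bar{\boldsymbol X}(0)\|\ge R$ imply
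$$
\begin{aligned}
\limsup_{k\to\infty}\ s(k)^{1/3}\|\boldsymbol X(k)-\bar{\boldsymbol X}(k)\|&>0&&\text{if }\textstyle\sum_ks(k)=\infty,\\
\liminf_{k\to\infty}\ k^{-1}\|\boldsymbol X(k)-\bar{\boldsymbol X}(k)\|&>0&&\text{if }\textstyle\sum_ks(k)<\infty.
\end{aligned}\tag{11}
$$
The upper limit is finite when $\alpha<1$. The second line does not require Assumption 5.

*Proof.* See Appendix B.

**Remark 1.** The threshold does not depend on the graph, the costs or the number of quantization levels. The scale $(k+2)^{-3/4}\log^{-a}(k+2)$ gives global convergence exactly when $a\le3/4$. In the failing range, refining the quantizer makes the iterates unbounded.

**Remark 2.** For $s(k)=s(0)(k+1)^{-1/2}$, (8) and (9) bound the squared gradient plus the squared consensus error at the best iterate by $O(\log^2k/k)$, for any $s(0)>0$. The rates in [7] are $O(k^{-1/2})$, or $O(k^{-2/3})$ after one uncompressed round. Those results cover a larger class of compressors, and our constant can be large, as Theorem 2 indicates. Under the P–Ł condition, the power $\alpha=3/4$ gives a gap of $O(k^{-3/2})$. The geometric scale that yields the linear rate in [1] is incompatible with global convergence.

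### B. The Recovery Time

For a constant $C_0$, let $T$ be the first time such that
$$\|\boldsymbol X(k)-\bar{\boldsymbol X}(k)\|+\|\boldsymbol X(k)-\hat{\boldsymbol X}(k)\|\le C_0s(k)\qquad\text{for all }k\ge T. \tag{12}$$

**Theorem 2.** In the setting of Theorem 1, let $s(k)=s(0)(k+1)^{-\alpha}$ with $0<\alpha\le3/4$. Fix $m>0$ and a sufficiently large $C_0$ that does not depend on the initial point. As $R=\|\boldsymbol X(0)-\bar{\boldsymbol X}(0)\|\to\infty$, uniformly over $\|\bar X(0)\|\le m$,
$$T=\Theta\Big(R^{\frac{6-4\alpha}{(2-\alpha)(3-4\alpha)}}\Big)\quad\text{if }\alpha<\tfrac34,\qquad \log T=\Theta(R^{4/5})\quad\text{if }\alpha=\tfrac34 .$$

*Proof.* See Appendix C.

**Remark 3.** For $\alpha=1/2$, an encoder catches a stationary target at distance $R$ in $\Theta(R^2)$ rounds. Inside the consensus loop, recovery takes $\Theta(R^{8/3})$ rounds.

## IV. Recovery from Overflow: Plain Gradient Tracking

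We now remove the clipping. The condition on the scale is unchanged, but $\eta$ must be small relative to the initial data.

**Theorem 3.** Fix $L_f>0$, let Assumptions 1, 4 and 5 hold, and run the plain version with $\gamma\in(0,\gamma_0]$. The following are equivalent.

(a) $S(\infty)=\infty$.

(b) For all costs satisfying Assumptions 2 and 3 and every bounded set of initial points, there is $\eta_0>0$ such that $\|\boldsymbol X(k)-\bar{\boldsymbol X}(k)\|\to0$ and $F(\bar X(k))\to F^\star$ from that set whenever $0<\eta\le\eta_0$.

Under (a), $\eta_0$ can be chosen so that (8) and (10) hold.

*Proof.* See Appendix D.

**Remark 4.** In general, $\eta_0$ must depend on the set of initial points. Take $d=1$, $F_1(X)=-L_fX^2/4$, and $F_i(X)=L_fX^2/2$ for $i\ge2$. Then $F$ is strongly convex. The reconstructions grow at most linearly, so
$$X_1(k+1)=(1+\eta L_f/2)X_1(k)+O((k+1)^2),$$
with a constant independent of the initial point. For any fixed $\eta$, a large $X_1(0)$ therefore causes exponential divergence.

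The necessity proof in Theorem 3 uses costs with a flat direction. The next theorem shows that strong convexity does not remove the obstruction.

**Theorem 4.** Let Assumptions 1 and 4 hold, with $0<\gamma\le\lambda/(48\rho\sqrt n)$ and $0\le\delta(k)\le\gamma\lambda/2$ for all $k\ge1$. Suppose that $s$ is summable, or that Assumption 5 holds and $S(\infty)<\infty$. Run the plain version with $\eta\in(0,1]$ on
$$F_i(X)=\frac\kappa2\|X-X_i(0)\|^2,\qquad 0<\kappa\le\gamma .$$
For every $m>0$ there is $R$, independent of $\eta$ and $\kappa$, such that $\|\bar X(0)\|\le m$ and $\|\boldsymbol X(0)-\bar{\boldsymbol X}(0)\|\ge R$ imply (11).

*Proof.* See Appendix E.

## V. A Directed Example

The energy argument uses the symmetry of $W$. Without symmetry, slowing the decrease of the scale may not help at all.

**Theorem 5.** Let $n=4$, $d=1$ and $w_{ii}=w_{i,i-1}=1/2$, with indices modulo four. Take $F_i\equiv0$, the one-bit quantizer, any $\gamma\in(0,1]$ and any positive nonincreasing scale. For all large $R$ outside a countable set, both versions of Algorithm 1 have unbounded consensus error from $\boldsymbol X(0)=(R,2R,-R,-2R)$.

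*Proof.* See Appendix F.

This graph satisfies the assumptions of [1]. Hence the lower bound on $s(0)$ in [1, Theorem 7] cannot be replaced by smaller step sizes or a more slowly decreasing scale.

## VI. Conclusions

On undirected graphs, overflow turns compressed gradient tracking into a weakly damped oscillator. The series $\sum_ks(k)^{4/3}$ decides whether the network recovers and how long recovery takes. We have not characterized irregular nonsummable scales. It also remains open whether every nonsymmetric doubly stochastic matrix behaves like the cycle in Theorem 5.

## Appendix

### A. Useful Lemmas

Each coordinate of $\boldsymbol X$ or $\boldsymbol Y$, collected over the agents, follows a recursion in $\mathbb R^n$ of the form
$$p(k)=p(k-1)+s(k)\,q\Big(\frac{x(k)-p(k-1)}{s(k)}\Big),\qquad x(k+1)=x(k)-Mp(k)+f(k), \tag{13}$$
with $p(-1)=0$. We study inputs satisfying
$$\|f(k)\|\le\beta s(k). \tag{14}$$
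In Lemmas 3 and 4, $M=\gamma(I-W)$. In the other lemmas, $M$ may be any symmetric positive semidefinite matrix with kernel $\operatorname{span}\{\mathbf 1\}$.

Constants, including those in $O(\cdot)$ and $o(\cdot)$, may depend on $n,\rho,\beta$, the scale, bounds on the positive eigenvalues of $M$, and constants fixed in the statement. They do not otherwise depend on $x(0)$ or $f$. We omit the argument $k$, write $a^-=a(k-1)$, and put $\Delta a=a-a^-$.

Assumption 5 is in force unless stated otherwise. It gives $s(k)=k^{-\alpha+o(1)}$. For $\alpha'>\alpha$, the sequence $(k+1)^{\alpha'}s(k)$ is eventually increasing, so
$$s(t)\le C\Big(\frac{k+1}{t+1}\Big)^{\alpha'}s(k)\qquad(t\le k). \tag{15}$$
Put $A(k)=\sum_{t<k}s(t)$. If $\alpha<1$, then $A(k)=O(ks(k))$, and $ks(k)$ grows at least like a positive power of $k$. Also, $S(\infty)=\infty$ forces $\alpha\le3/4$. Finally,
$$s^{2/3}\Delta w=\delta-\delta^-(1-\delta)^{2/3}=-\Big(\frac1\alpha-\frac23+o(1)\Big)\delta^2 . \tag{16}$$

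**Lemma 1 (removing granular noise).** For any positive scale, there are sequences $z,v,u,\xi$ with
$$x=v+z,\qquad p=v+s\xi,\qquad \|\xi\|_\infty\le\rho,$$
such that $u/s$ is a subgradient of $\|\cdot\|_1$ at $z$, and
$$\Delta v=u+\zeta,\qquad \Delta z=-Mv^--u+h. \tag{17}$$
Here $\zeta=\delta s^-\xi^-$ and $h=f^--s^-M\xi^--\zeta$.

*Proof.* Set $\xi(-1)=0$ and $a=(x-p^-)/s$. Define
$$u=s\operatorname{sat}_1(a+\xi^-),\qquad z=s(a+\xi^-)-u,\qquad \xi=\xi^-+q(a)-u/s,\qquad v=x-z .$$
The identities follow by substitution. Moreover, $|u_i|\le s$, and $u_i=s\operatorname{sign}(z_i)$ if $z_i\ne0$. This is the subgradient property.

Suppose $\xi_i^-\le r+1$. If $a_i<-r$, then $q(a_i)=-1$, so $\xi_i\le\xi_i^-$. If $a_i\ge-r$, then $u_i/s\ge\xi_i^--r$, so $\xi_i\le r+1$. The lower bound is symmetric. ∎

We define $U,K,E,J,G,\Lambda$ from these sequences as in Section III, and set
$$Q(y)=-\|y\|^2+\tfrac12y^TMy+\langle y,h\rangle .$$

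**Lemma 2 (energy and virial balances).** We have $|G|=O(E^{3/2}/s)$. If (14) holds at time $k-1$, then
$$\Delta E\le-\delta U^-+Q(u)+O\big(\delta s(\sqrt{K^-}+s)\big), \tag{18}$$
$$\Delta\big(E-\langle u,Mv\rangle\big)\ge-\delta U^--O\big(s^2+\delta s\sqrt{K^-}\big), \tag{19}$$
$$|\Delta U|+|\Delta K|=O\big(\delta U^-+s\sqrt{K^-}+s^2\big), \tag{20}$$
$$\Delta G=U^--2K^--n\bar z\bar u+O\big(\delta U^-+s\sqrt{K^-}+s^2\big). \tag{21}$$
If $\alpha<1$ and (14) holds from time $j\ge1$ on, then
$$E(k)\le E(j)+O(ks(k))\qquad(k\ge j). \tag{22}$$

*Proof.* We have $\|z\|\le U/s$ and $\|Pv\|+\|Mv\|=O(\sqrt K)$, which bounds $G$. Also, $u,h=O(s)$ and $\zeta=O(\delta s)$.

Since $\Delta U+\delta U^-=s(\|z\|_1-\|z^-\|_1)$, the subgradient property at times $k-1$ and $k$ gives
$$(1-\delta)\langle u^-,\Delta z\rangle\le\Delta U+\delta U^-\le\langle u,\Delta z\rangle .$$
Expanding $K$ gives
$$\Delta K=\langle u,Mv^-\rangle+\tfrac12u^TMu+O\big(\delta s(\sqrt{K^-}+s)\big).$$
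Substituting (17) proves (18)–(20). For (19), we also use $\langle u,Mv^-\rangle=\langle u,Mv\rangle+O(s^2)$.

Next,
$$\Delta G=\langle z,P(u+\zeta)\rangle+\langle\Delta z,Pv^-\rangle .$$
The first term is $U-n\bar z\bar u+O(\delta U)$, and the second is $-2K^-+O(s\sqrt{K^-})$. Together with (20), this proves (21).

If $\alpha<1$, then $\|v\|=O(ks)$, so (18) gives $\Delta E\le O(s^2)$. Summing and using $\sum_{t\le k}s(t)^2\le s(0)A(k+1)$ proves (22). ∎

**Lemma 3 (recovery).** Let $\alpha<1$ and $\theta:=\beta+3\gamma\rho\sqrt n\le1/5$. Fix $C_1>0$, and put $\omega(k)=\sqrt{E(k)}/(ks(k))$. There are $\varepsilon>0$, $k_*$ and $C_2$ with the following property. Suppose that $k_1\ge k_*$, that (14) holds for $k\ge k_1$, and that
$$|\bar z(k)|\le C_1ks(k),\quad \omega(k)\le\varepsilon\quad(k\ge k_1),\qquad \sum_{k\ge k_1}\frac{\omega(k)}k\le1 . \tag{23}$$
Put $N=J(k_1)+S(k_1)$. Then, for $k\ge k_1$:

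(i) $J(k)\le C_2(N+S(k))$.

(ii) If $\alpha\le3/4$ and $S(k)\ge C_2N$, then
$$\|Px(k)\|+\|x(k)-p(k)\|\le C_3s(k),\qquad \|x(k+1)-x(k)\|\le\frac{14\theta}{\sqrt\lambda}s(k), \tag{24}$$
where $C_3$ does not depend on $C_1$.

*Proof.* We take $\varepsilon$ small and $k_*$ large as needed. In particular, $\|h\|\le\theta s$ for $k>k_1$. Since $\|M\|\le2\gamma\le1$, every $y$ satisfies
$$Q(y)\le-\tfrac14\|y\|^2+\theta^2s^2. \tag{25}$$
Lemma 2 gives $|wG|=O(\omega)J$, so $\Lambda\ge J/2$. Also, $w\bar z^2=O(ks^{4/3})=O(S(k))$, so $\Lambda(k_1)=O(N)$.

*Step 1: the Lyapunov inequality.* By (6),
$$s^{2/3}\Delta\Lambda=E-(1-\delta)^{2/3}E^-+\frac\delta3\Delta G+\frac{n\delta}6\Delta(\bar z^2)+\frac{s^{2/3}\Delta w}3\Big(G^-+\frac n2(\bar z^-)^2\Big).$$
Insert (18) and (21). The leading terms cancel:
$$-\delta U^-+\frac{2\delta}3(U^-+K^-)+\frac\delta3(U^--2K^-)=0. \tag{26}$$
The remainders total $O(\delta^2E^-+\delta s\sqrt{E^-}+\delta s^2)=O(\varepsilon+\delta)s^2$.

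Put $b=\delta\bar z/3=O(s)$. Since $\Delta\bar z=\bar h-\bar u$,
$$\frac{n\delta}6\Delta(\bar z^2)\le nb(\bar h-\bar u).$$
By (16),
$$\frac n6s^{2/3}\Delta w\,(\bar z^-)^2=-\Big(\frac3{2\alpha}-1\Big)nb^2+o(s^2),\qquad |\Delta w\,G^-|=O(\delta\omega^-)\Lambda^-.$$
For $y=u+b\mathbf 1$, we have $Q(y)=Q(u)-2nb\bar u-nb^2+nb\bar h$. Collecting terms gives
$$s^{2/3}\big[\Lambda-(1+C\delta\omega^-)\Lambda^-\big]\le Q(y)-\Big(\frac3{2\alpha}-2\Big)nb^2+\theta^2s^2. \tag{27}$$

The products $\Pi(k)=\prod_{t=k_1+1}^k(1+C\delta(t)\omega(t-1))$ are uniformly bounded by (23). The right side of (27) is $O(s^2)$. Dividing by $s^{2/3}\Pi$ and summing proves (i).

*Step 2: reaching low energy.* Let $\alpha\le3/4$, so the term in $b^2$ can be dropped. Call a step *active* if $\|u\|\ge5\theta s$.

If $z=0$, then $y=u$. If $z\neq0$, some nonzero $z_i$ satisfies $z_i\bar z\ge0$, and then $|y_i|\ge s$. Thus $\|y\|\ge5\theta s$ on every active step. By (25), the right side of (27) is at most $-4\theta^2s^2$ on active steps and at most $2\theta^2s^2$ on inactive steps.

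On an inactive step, $z=0$. If $k$ and $k+1$ are both inactive, (17) gives $\|Mv(k)\|\le6\theta s(k)$, and hence
$$E(k)\le Bs(k)^2,\qquad B=\frac{18\theta^2}{\gamma\lambda}. \tag{28}$$
While (28) fails, every pair of consecutive steps therefore contains an active step. Consecutive weights $s^{4/3}/\Pi$ have ratio in $[3/4,1]$, so each such pair reduces $\Lambda/\Pi$ by at least $cs^{4/3}$. Since $\Lambda\ge0$ and $\Lambda(k_1)=O(N)$, (28) holds at some time in $(k_1,k]$ once $S(k)\ge C_2N$.

*Step 3: staying at low energy.* Put $e=E/s^2$. While $e^-\le2B$, (18) and (25) give $\Delta e\le-3\theta^2$ on active steps and $\Delta e\le3\theta^2$ on inactive steps. After the most recent time with $e\le B$, no two consecutive steps are inactive. By induction, $e\le B+3\theta^2\le2B$ from the time found in Step 2 onward.

The first bound in (24) now follows from Lemma 1. For the second, use $\|Mv\|^2\le4\gamma K\le144\theta^2s^2/\lambda$, together with $\|f-sM\xi\|\le\theta s$ and $\lambda\le2$. ∎

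**Lemma 4 (bounded initial data).** Let $\alpha<1$ and $\theta\le1/5$. Suppose that $\|x(j)\|\le R$ and that (14) holds from time $j$ on. If $S(\infty)<\infty$, then $J$ is bounded. If $S(\infty)=\infty$, then (24) holds for all $k\ge k_0$, where $k_0$ depends on the trajectory only through $j$ and $R$.

*Proof.* We may assume $j\ge1$. The vector $p(j)$ is bounded independently of the trajectory. By (22) and $\Delta\bar z=O(s)$, both $E(k)$ and $|\bar z(k)|$ are at most $C_{j,R}\,ks(k)$. Thus $\omega(k)\le C_{j,R}^{1/2}(ks(k))^{-1/2}$, and (23) holds for some $k_1$ depending on $j$ and $R$. Apply Lemma 3. ∎

**Lemma 5 (persistence).** Let $\alpha\le1$ and $|\bar x(0)|\le m$, and let (14) hold at all times. There are $c_1>0$ and $k_*$ such that
$$k_1\ge k_*,\qquad 1\le N\le c_1w(k_1)^{-2},\qquad J(k_1)\ge3N$$
imply $J(k)\ge N$ for every $k\ge k_1$ with $S(k)\le c_1N$.

*Proof.* By (16), $w$ is eventually decreasing. Suppose that $J(k_3)<N$ for some $k_3>k_1$ with $S(k_3)\le c_1N$. Let $k_2-1$ be the last time before $k_3$ at which $J\ge3N$. Then $J<3N$ on $[k_2,k_3]$, and (20) gives $J(k_2)\ge2N$ for large $k_*$.

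Define
$$\Gamma=J-s^{-2/3}\langle u,Mv\rangle+wG/3 .$$
On $[k_2,k_3]$ we have $G=O(N^{3/2})$. Hence, for small $c_1$ and large $k_*$,
$$|\Gamma-J|=O\big(s^{2/3}\sqrt N+wN^{3/2}\big)\le N/4 .$$
Also, $|\bar z|\le|\bar x|+|\bar v|=O(A)$. Use (19), (21), the cancellation (26), and $\delta s\sqrt{E^-}\le s^2+\delta^2E^-$. For $k_2<k\le k_3$, these give
$$\Delta\Gamma\ge-O\big(s^{4/3}+\delta^2N+\delta s^{1/3}A+|\Delta w|N^{3/2}\big).$$

Since $\delta s^{1/3}\le3((s^-)^{1/3}-s^{1/3})$, exchanging the order of summation gives
$$\sum_{k=1}^{k_3}\delta(k)s(k)^{1/3}A(k)\le3S(k_3).$$
The total decrease of $\Gamma$ is therefore $O(S(k_3)+N/k_1+w(k_1)N^{3/2})$. This is at most $N/4$ for small $c_1$ and large $k_*$. It follows that $J(k_3)\ge2N-3N/4>N$, a contradiction. ∎

**Lemma 6 (divergence).** Let (14) hold at all times. Suppose that $s$ is positive and summable, or that Assumption 5 holds and $S(\infty)<\infty$. For every $m$ there is $R$ such that $|\bar x(0)|\le m$ and $\|Px(0)\|\ge R$ imply (11), with $Px$ in place of $\boldsymbol X-\bar{\boldsymbol X}$.

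*Proof.* On any fixed time interval, $p$ and $x-x(0)$ are bounded independently of $x(0)$.

First let $s$ be summable, and choose $j$ with $\sum_{t\ge j}s(t)<A(j)$. For large $R$, one entry of $x(0)$ is very positive and another is very negative. Their quantizers output $+1$ and $-1$, respectively, at all times before $j$. The limit $p(\infty)$ thus has entries of both signs, and $Px(k)/k\to-Mp(\infty)\ne0$.

Now let $s$ be nonsummable. Then $\alpha\le1$ and $w\to0$. In Lemma 5, choose $N\ge\max\{1,S(\infty)/c_1\}$, then $k_1$ large, and then $R$ so large that $J(k_1)\ge3N$. We obtain $E(k)\ge s(k)^{2/3}$ for all $k\ge k_1$.

Kronecker's lemma gives $A=o(s^{-1/3})$, so $v$ and $\bar x$ are $o(s^{-1/3})$. Suppose that $Px=o(s^{-1/3})$ as well. Then $U=o(s^{2/3})$, so eventually $K\ge s^{2/3}/2$ and $\|Mp\|\ge cs^{1/3}$.

Take $\ell=\lfloor c's(k)^{-2/3}\rfloor$ with $c'$ small. During the $\ell$ steps after $k$, the vector $Mp$ changes by at most $cs(k)^{1/3}/2$. Therefore
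$$\|Px(k+\ell)-Px(k)\|\ge\ell\big(cs(k)^{1/3}/2-\beta s(k)\big)\ge c''s(k)^{-1/3}.$$
Since $\ell=o(k)$, we have $s(k+\ell)/s(k)\to1$. This contradicts $Px=o(s^{-1/3})$. ∎

### B. Proof of Theorem 1

Because of clipping, each coordinate of $\boldsymbol X$ satisfies (13) and (14) with $\beta=\gamma\rho\sqrt n$, regardless of $\boldsymbol Y$. The corresponding $\theta=4\gamma\rho\sqrt n$ is at most $1/5$.

For (ii), apply Lemma 6 to a coordinate with $\|Px(0)\|\ge R/\sqrt d$. If $\alpha<1$, Lemma 4 bounds $J$ in every coordinate. Hence $\|Px\|\le\|z\|+\|Pv\|=O(s^{-1/3})$.

For (i), Lemma 4 gives (24) for all coordinates of $\boldsymbol X$ from some time $k_0$ on. By smoothness, each coordinate of $\boldsymbol Y$ then satisfies (14) with
$$\beta=56\gamma\rho L_f\sqrt{nd/\lambda}.$$
By (7), its $\theta$ is also at most $1/5$. A second application of Lemma 4 proves (8), after enlarging $C$ to cover the earlier times.

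On a fixed time interval, the clipped iterates are bounded uniformly in $\eta$ and over bounded sets of initial points. The constant in (8) therefore has the same uniformity.

Write $g=\nabla F(\bar X)$ and $\Phi=F(\bar X)-F^\star$. Averaging (3) gives $\bar Y=\frac1n\sum_i\nabla F_i(X_i)$. Thus, again with the same uniformity,
$$\|Y_i(k)-g(k)\|\le C_4s(k). \tag{29}$$
Smoothness gives
$$\Phi(k+1)-\Phi(k)\le\sum_{l=1}^d\big(-g_l\bar D_l+L_f\bar D_l^2/2\big).$$
If $|g_l|\ge2C_4s$, then $\bar D_l$ has the sign of $g_l$, and
$$\min\{\gamma s,\eta|g_l|/2\}\le|\bar D_l|\le3\eta|g_l|/2 .$$
The $l$th summand is then at most
$$-\tfrac18\min\{\gamma s|g_l|,\eta g_l^2\}\le-\frac{\gamma s|g_l|}8+\frac{\gamma^2s^2}{32\eta}.$$
If $|g_l|<2C_4s$, both the summand and $s|g_l|$ are $O(s^2)$. Consequently, with $C_5$ allowed to depend on $\eta$,
$$\Phi(k+1)\le\Phi(k)-\frac\gamma8s(k)\|g(k)\|+C_5s(k)^2. \tag{30}$$
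Summing proves (9). Its right side tends to zero because $ks(k)\to\infty$ and $\sum_{t\le k}s(t)^2=o(A(k+1))$.

Under Assumption 3, put $\phi=\sqrt\Phi$, $c=\gamma\sqrt{2\nu}/8$ and $a=2C_5/c$. By (30),
$$\phi(k+1)\le\begin{cases}\phi(k)-cs(k)/4,&\phi(k)\ge as(k),\\ (a+\sqrt{C_5})s(k),&\phi(k)<as(k).\end{cases}$$
Since $\sum_ks(k)=\infty$, the second case occurs arbitrarily late. Since $\delta(k)\to0$, both cases preserve $\phi\le2(a+\sqrt{C_5})s$ after a sufficiently late occurrence. This proves (10). ∎

### C. Proof of Theorem 2

Take $C_0\ge dC_3$ and put $\tau=R^{1/(2-\alpha)}$, so that $R=\Theta(\tau^2s(\tau))$. We prove
$$S(T)=\Theta(\tau^{2-4\alpha/3}). \tag{31}$$
The theorem follows because $S(k)=\Theta(k^{1-4\alpha/3})$ for $\alpha<3/4$, and $S(k)=\Theta(\log k)$ for $\alpha=3/4$.

In every coordinate of $\boldsymbol X$, (13) gives the following bounds, with constants independent of $R$:
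$$\|v(k)\|+|\bar z(k)|=O(ks(k)),\qquad \|x(k)-x(0)\|=O(k^2s(k)). \tag{32}$$

For the upper bound, (32) gives $E(\lceil\tau\rceil)=O(\tau^2s(\tau)^2)$. By (22),
$$\omega(k)=O\big((\tau/k)^{1-\alpha}+k^{-(1-\alpha)/2}\big)\qquad(k\ge\tau).$$
Thus (23) holds with $k_1=\lceil C\tau\rceil$ for a large fixed $C$, and $N=O(\tau^{2-4\alpha/3})$. Lemma 3(ii) gives the upper bound in (31).

For the lower bound, take a coordinate with $\|Px(0)\|\ge R/\sqrt d$, and let $k_1=\lceil c\tau\rceil$ with $c$ small. By (32), $\|z(k_1)\|\ge R/(2\sqrt d)$. Both $J(k_1)$ and $w(k_1)^{-2}$ are therefore $\Omega(\tau^{2-4\alpha/3})$, and Lemma 5 applies with $N=c'\tau^{2-4\alpha/3}$.

Let $k$ be the last time with $S(k)\le c_1N$. Since $S(k_1)=o(N)$, we have $k\ge k_1$ for large $R$, and so $J(k)\ge N$. By Lemma 1, the inequality in (12) at time $k$ would imply $E(k)=O(s(k)^2)$, and hence $J(k)=O(1)$. Thus $T>k$ and $S(T)>c_1N$. ∎

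### D. Proof of Theorem 3

Assume (a), and run the clipped version. We show that for small $\eta$ clipping never acts. The two versions then coincide, and Theorem 1 applies.

Let $\eta\le\min\{1,1/L_f,1/\nu\}$, and suppose clipping has not acted before time $k$. For $t<k$, smoothness, (29) and Assumption 3 give
$$\Phi(t+1)\le\Phi(t)-\frac\eta2\|g(t)\|^2+\frac\eta2\|\bar Y(t)-g(t)\|^2\le(1-\eta\nu)\Phi(t)+\frac\eta2C_4^2s(t)^2 .$$
Since $\alpha\le3/4$, (15) gives $s(t)\le C(1+k-t)^{4/5}s(k)$. Therefore
$$\frac{\Phi(k)}{s(k)^2}\le Ce^{-\eta\nu k}(1+k)^{8/5}+C\eta\sum_{j\ge0}e^{-\eta\nu j}(2+j)^{8/5}\le C\eta^{-8/5}.$$
The constants are uniform in $k$, in $\eta$, and over the given set of initial points. By $\|g\|^2\le2L_f\Phi$ and (29),
$$\eta\|Y_i(k)\|\le C\eta^{1/5}s(k)\le\gamma s(k)$$
for small $\eta$. This completes the induction and proves (b).

Conversely, suppose $S(\infty)<\infty$. Let every $F_i$ be $L_f/2$ times the sum of the squares of coordinates $2,\dots,d$. These costs satisfy Assumptions 2 and 3. In the first coordinate, all $Y_i$ remain zero and all $\hat Y_i$ coincide. That coordinate of $\boldsymbol X$ follows (13) with $f=0$, for every $\eta$. Lemma 6 supplies an initial point at which (b) fails. ∎

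### E. Proof of Theorem 4

The coordinates decouple. Fix one, and write $x,p,y$ for the corresponding vectors of $\boldsymbol X,\hat{\boldsymbol X},\boldsymbol Y$. Let $z^y,\xi^y$ be the sequences from Lemma 1 for the recursion of $y$. Put
$$H=M+\eta\kappa I,\qquad \psi=y+\kappa H^{-1}Mp .$$
Then $\|H\|\le3\gamma\le1$ and $\|H^{-1}M\|\le1$. We prove by induction that
$$z^y(k)=0,\qquad \bar\psi(k)=0,\qquad \|\psi(k)\|\le\frac{6\rho\sqrt n}\lambda s(k). \tag{33}$$
This holds at $k=0$, because $y(0)=0$ and $\|p(0)\|\le\sqrt n\,s(0)$.

If (33) holds at $k$, then (3) gives
$$y(k+1)-y(k)=-H\psi(k)-s(k)M\xi^y(k).$$
Consequently, $\bar\psi(k+1)=0$, and
$$\|\psi(k+1)\|\le(1-\gamma\lambda)\|\psi(k)\|+3\gamma\rho\sqrt n\,s(k)\le\frac{6\rho\sqrt n}\lambda s(k+1).$$
We also obtain $\|y(k+1)-y(k)\|\le22\gamma\rho\sqrt n\,s(k)/\lambda$. Hence
$$\big\|y(k+1)-y(k)-\delta(k+1)s(k)\xi^y(k)\big\|_\infty\le\frac{24\gamma\rho\sqrt n}\lambda s(k)\le s(k+1).$$
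The vector on the left is $s(a+\xi^-)$ from the proof of Lemma 1, at time $k+1$. Thus $z^y(k+1)=0$, which proves (33).

Substituting the definition of $\psi$ into (3) gives
$$x(k+1)=x(k)-H^{-1}M^2p(k)-\eta\psi(k).$$
The matrix $H^{-1}M^2$ is symmetric, has kernel $\operatorname{span}\{\mathbf 1\}$, and has its other eigenvalues in $[\gamma\lambda^2/3,2\gamma]$. By (33), Lemma 6 applies uniformly in $\eta$ and $\kappa$. ∎

### F. Proof of Theorem 5

Here $\boldsymbol Y\equiv0$, so the two versions coincide. Put
$$e_i(k)=X_i(k)-\hat X_i(k-1),\qquad \sigma_i=\operatorname{sign}(e_i),\qquad V_i(k)=X_i(k+1)-X_i(k),$$
with $V_i(-1)=0$. Each $e_i(k)-X_i(0)$ is determined by finitely many past bits. After excluding countably many $R$, no $e_i(k)$ is zero. The symmetry $X_{i+2}=-X_i$ is then preserved, and
$$\Delta V_1=-\frac{\gamma s}2(\sigma_1+\sigma_2),\qquad \Delta V_2=-\frac{\gamma s}2(\sigma_2-\sigma_1),\qquad e_i(k+1)-e_i(k)=V_i(k)-s(k)\sigma_i(k).$$
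At each step, one of agents 1 and 2 *brakes*, with $\Delta V_i=-\gamma s\sigma_i$. The other *coasts*, with $\Delta V_i=0$. A *phase* is a maximal interval on which both signs are constant.

Consider a phase that starts at $t$ and ends at $t'$ with a sign change of the braking agent. Orient that agent so that $e(t)=a>0$, and suppose $V(t-1)\ge0$. Let $b=-V(t'-1)$ be its exit speed. We claim that, if $a\ge Cs(0)/\gamma$ for a large absolute constant $C$, then
$$t'-t\ge0.9\sqrt{\frac{2a}{\gamma s(t)}},\qquad b-s(t')\ge0.9\sqrt{2\gamma s(t')a}. \tag{34}$$

The first bound follows from
$$a\le\sum_{j=1}^{t'-t}(\gamma j+1)s(t)\le\frac{\gamma s(t)}2\Big(t'-t+\frac2\gamma\Big)^2 .$$

For the second, let $j\ge t$ be the first time with $V(j)\le s(j)$. Then $j<t'$ and $e(j)\ge a$. Summing the velocity recursion gives
$$\sum_{k=j}^{t'-1}s(k)\le\frac{2s(0)+b}\gamma .$$
Moreover, $-V(t'-1-i)\le b-i\gamma s(t')$ throughout the phase. Since $a\le\sum_{k=j}^{t'-1}(s(k)-V(k))$, we must have $b>0$, and
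$$a\le\frac{b^2}{2\gamma s(t')}+b+\frac{2s(0)+b}\gamma\le\frac{(b+2s(t'))^2}{2\gamma s(t')}+\frac{2s(0)}\gamma .$$
This proves (34).

Let $a_j$ be $|e|$ for the braking agent at the start of phase $j$. In phase 0, agent 1 brakes and agent 2 is at rest. The phase ends because $V_1\le-\gamma s(0)$. During it, $e_2-e_1\ge R$, so only agent 1 changes sign. Thus $a_0=R$ and $a_1\ge R-s(0)$.

In each later phase, the agent that has just changed sign coasts. By (34), its speed exceeds every later value of $s$. It therefore keeps its sign and begins its next braking phase with outward velocity. If a phase never ends, this agent escapes to infinity.

Otherwise, multiply the second bound in (34) for phase $j-1$ by the first bound for phase $j$. The scale cancels, giving
$$a_{j+1}\ge1.62\sqrt{a_{j-1}a_j}.$$
The same quantity bounds from below the distance traveled by the coasting agent's $X_i$ in phase $j$. For large $R$, the hypotheses of (34) hold inductively and $a_j\to\infty$. Hence $\boldsymbol X$ is unbounded. Since $\bar X\equiv0$, so is the consensus error. ∎
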